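# Curvature-Independent Convergence without Mini-Batches: Games versus Vector Fields on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian gradient descent (RGD) finds the equilibrium of a geodesically strongly monotone game at a rate that does not depend on curvature. With noisy gradients, the known guarantee uses growing mini-batches and $O(\sigma^2\kappa^{-6}\epsilon^{-2})$ samples, where $\kappa=\mu/L$. We ask whether the mini-batches are necessary. For strongly monotone Lipschitz *vector fields* they are: with bounded batches, RGD has no curvature-independent rate for any step sizes, even on three-dimensional Hadamard manifolds. With the best batches, the noise costs $\Theta(\sigma^2\kappa^{-4}\epsilon^{-2})$ samples. For *games* on Hadamard manifolds they are not: with one sample per step, the last iterate needs only $O(\sigma^2\kappa^{-3}\epsilon^{-2})$ samples for any fixed number of players. The proof uses a Lyapunov function in which the players deviate along paths and read their paths at independent random times.

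## 1 Introduction

Gradient play in a monotone game is usually analyzed by forgetting the game. One collects the players' gradients into a vector field $F$, keeps only the facts that $F$ is $\mu$-strongly monotone and $L$-Lipschitz, and looks for a zero of $F$. In Euclidean space, this shows that one noisy gradient per step drives the mean squared error to zero at rate $O(1/K)$.

Cai, Jordan, Lin, Oikonomou and Vlatakis-Gkaragkounis [5] used the same two facts to prove that RGD converges on manifolds at a curvature-independent rate. In their stochastic result, however, the players must stand still while they average exponentially growing batches. Both natural routes to a single-sample guarantee are blocked.

1. **The distance to equilibrium.** Its second derivative is controlled through a lower bound on the curvature [4, 16], and this bound then multiplies the variance.

2. **The norm of the gradient.** This is the potential used in [5]. Its second derivative involves $\nabla^2F$, which the assumptions do not control. Comparing a noisy step with a noiseless one brings the curvature back [5, footnote 3].

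This leads to our question: *are mini-batches necessary for curvature-independent convergence?*

### 1.1 Our Contributions

The answer depends on whether one forgets the game.

> **Main Contribution:** For strongly monotone vector fields on Hadamard manifolds, RGD has a curvature-independent rate *only with mini-batches*, and we determine its sample complexity up to constants. For strongly monotone games on Hadamard manifolds, RGD has a curvature-independent last-iterate rate *with one sample per step*.

The table shows the noise-dependent cost of reaching $\mathbb E\|F(y_K)\|\le\epsilon$.

| Setting | Largest batch | Samples, in units of $\sigma^2/\epsilon^2$ |
|---|---|---|
| Euclidean space (classical) | $1$ | $O(\kappa^{-2})$ |
| Games or fields on manifolds [5] | $O(\sigma^2\kappa^{-4}\epsilon^{-2})$ | $O(\kappa^{-6})$ |
| Fields (Theorems 1 and 2) | $\Theta(\sigma^2\kappa^{-2}\epsilon^{-2})$ | $\Theta(\kappa^{-4})$ |
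| $N$-player games on Hadamard manifolds (Theorem 3) | $1$ | $O(N\kappa^{-3}+N^2\kappa^{-2})$ |

For fixed $N$ and small $\kappa$, the last upper bound lies below the lower bound for fields. To our knowledge, these are the first lower bound on the batch size of RGD caused by curvature, and the first curvature-independent single-sample rate for RGD in general-sum games.

**Organization.** Section 2 fixes the setting. Section 3 treats vector fields, Section 4 treats games, and Section 5 lists open problems. Appendix A states the limitations. Appendices B and C contain the deferred proofs.

### 1.2 Related work on stochastic methods on manifolds

The closest work is [5], which proves the bound $109\sigma^2\kappa^{-6}\epsilon^{-2}$. The stochastic min-max rates of [9] and the extragradient rates of [8] depend on curvature, and the results of [10] are asymptotic. Implicit methods can avoid most or all of this dependence. Roux, Martínez-Rubio and Pokutta [14] treat deterministic min-max problems. Pischke [12] treats a stochastic proximal point method, which requires the resolvents of sampled monotone fields.

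Our lower bound builds on two known facts. Negative curvature can push a zero-drift walk outward (see, e.g., [1]), and convex warping functions produce nonpositive curvature [3]. Our Lyapunov function is a relative of the Nikaido–Isoda function [11] and of its regularized and gradient-based versions [7, 13]. For one player it is a multiple of the difference between the loss and its Moreau envelope, which is known to be convex on Hadamard manifolds [2]. Potentials built from loss values also appear in Euclidean analyses of min-max problems with two time scales [15].

## 2 Preliminaries & Notation

We write $\mathrm{Exp}$, $\mathrm{Log}$ and $\nabla$ for the exponential map, its inverse and the covariant derivative. A *Hadamard manifold* is a complete, simply connected Riemannian manifold of nonpositive sectional curvature.

**Assumption 1 (Monotone field).** The manifold $\mathcal M$ is complete, and $F$ is a $C^1$ vector field such that, for every tangent vector $u$,

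$$\langle\nabla_uF,u\rangle\ge\mu\|u\|^2,\qquad \|\nabla_uF\|\le L\|u\|. \tag{1}$$

The zero $y^*$ of $F$ satisfies $d(y_0,y^*)\le B$. As in [5], $\kappa=\mu/L\in(0,1]$.

Condition (1) is the differential form of geodesic strong monotonicity and Lipschitz continuity. It gives $\mu\, d(y,y^*)\le\|F(y)\|\le L\,d(y,y^*)$, and we measure accuracy by $\|F\|$. A query at $y$ returns $F(y)+\xi$, where the noise is drawn afresh and satisfies $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$.

> **Algorithm 1: Stochastic RGD**
>
> **Require:** a point $y_0$ and a deterministic *schedule* of step sizes $\eta_k>0$ and batch sizes $m_k\ge1$, for $0\le k<K$.
>
> **for** $k=0,\dots,K-1$: let $g_k$ be the average of $m_k$ queries at $y_k$, and set $y_{k+1}=\mathrm{Exp}_{y_k}(-\eta_kg_k)$.
>
> **return** $y_K$.

## 3 Mini-Batches Are Necessary for Monotone Vector Fields

In this section we determine the complexity of Algorithm 1 under Assumption 1. The missing proofs are in Appendix B. We begin with a sharper, pathwise form of the descent inequality of [5].

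**Lemma 1.** *If $\eta\le\mu/L^2$ and $y'=\mathrm{Exp}_y(-\eta(F(y)+\xi))$, then*

$$\|F(y')\|\le(1-\eta\mu/2)\|F(y)\|+\eta L\|\xi\|.$$

*Proof.* Transport the operators $\nabla F$ along the step back to $y$, and let $M$ be their average. Then $M$ satisfies both bounds in (1), and the transport of $F(y')$ equals $(I-\eta M)F(y)-\eta M\xi$. Finally, $\|I-\eta M\|^2\le1-2\eta\mu+\eta^2L^2\le1-\eta\mu$. ∎

**Theorem 1.** *Under Assumption 1, for every $\epsilon<LB$ there is a schedule, depending only on $\mu,L,\sigma,B,\epsilon$, for which $\mathbb E\|F(y_K)\|^2\le\epsilon^2$ and*

$$\sum_km_k\le\Big\lceil\frac4{\kappa^2}\log\frac{LB}\epsilon\Big\rceil+\frac{64\sigma^2}{\kappa^4\epsilon^2}.$$

Lemma 1 treats the noise as adversarial, so it uses no cancellation between steps. We now show that there may be none to use.

### 3.1 A manifold that turns noise into drift

Let $\kappa\le1/8$ and $\beta=1/(4\kappa)\ge2$. Let $\mathcal C=(0,\infty)\times\mathbb R$ be the universal cover of the punctured plane. It has the flat metric $dr^2+r^2d\theta^2$ and the orthonormal frame $e_r,e_\theta$. Define

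$$X=r\partial_r+\beta\partial_\theta,\qquad \psi=\beta\log r-\theta,\qquad n=\frac{\operatorname{grad}\psi}{\|\operatorname{grad}\psi\|}=\frac{\beta e_r-e_\theta}{\sqrt{1+\beta^2}}.$$

The flow of $-X$ spirals inward along the level curves of $\psi$. The normal $n$ points almost directly outward. We add a third direction that widens very quickly along $n$. Since $X\perp n$, this widening does not affect the Lipschitz constant of the field.

**Lemma 2.** *Let $\Omega=[r_-,r_+]\times[-P,P]\subset\mathcal C$ and $\Lambda\ge1$. There are a surface $S$ containing a copy of $\Omega$, a Hadamard manifold $\mathcal M_\Lambda=(S\times\mathbb R,\ g_S+w^2dt^2)$, a smooth field $F$ satisfying (1) everywhere, and a number $A\ge\Lambda$ with the following properties. Put $e_t=\partial_t/w$ and $\delta=1/(4\sqrt A)$. On $\Omega\times[-\delta,\delta]$,*

$$F=2\mu(X+te_t),\qquad w=1+A\big(r^2+r^3\phi(\psi)\big),$$

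*where $\phi(\psi)$ is a constant multiple of $\exp(\Lambda\psi)$ and is at least $\Lambda$. Moreover, $d((z,0),y^*)\le2r(z)$ for $z\in\Omega$.*

For large $\Lambda$, a step along $+e_t$ and a step along $-e_t$ both bend into the direction $+n$.

**Lemma 3.** *Fix $z\in\mathcal C$, a nonzero vector $u\perp n(z)$, and $b_0\in\mathbb R$. Suppose that the straight segment $\ell:[0,1]\to\mathcal C$ from $z$ with velocity $u+|b_0|\,n(z)$ lies in the interior of $\Omega$. As $\Lambda\to\infty$, let $(z_\Lambda,u_\Lambda,b_\Lambda)\to(z,u,b_0)$ and $t_\Lambda=O(1/A)$. Then the point*

$$(z'_\Lambda,t'_\Lambda)=\mathrm{Exp}_{(z_\Lambda,t_\Lambda)}(u_\Lambda+b_\Lambda e_t)\in\mathcal M_\Lambda$$

*satisfies $z'_\Lambda\to\ell(1)$ and $t'_\Lambda=O(1/A)$.*

Thus noise along $e_t$ acts through its absolute value. Its effect is of first order in the step size, so smaller steps do not help.

**Theorem 2.** *Let $\kappa\le1/8$ and $\sigma,B>0$. For every schedule there is an instance of Assumption 1 on a three-dimensional Hadamard manifold, with noise of norm exactly $\sigma$, such that the following holds. If $\mathbb E\|F(y_K)\|\le\epsilon\le LB/24$, then $K\ge\frac1{8\kappa^2}\log\frac{LB}{8\epsilon}$, and at least $1/(9\kappa^2)$ of the batches satisfy*

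$$m_k>\Big(\frac{\sigma}{48\kappa\epsilon}\Big)^2 .$$

*In particular, if all $m_k\le m$, then whatever the step sizes and however large $K$ is,*

$$\mathbb E\|F(y_K)\|>\min\Big\{\frac{LB}{24},\ \frac{\sigma}{48\kappa\sqrt m}\Big\}.$$

Hence both terms in Theorem 1 are optimal for Algorithm 1. No analysis that uses only Assumption 1, as the one in [5] does, can remove the mini-batches.

## 4 Curvature-Independent Single-Sample Rates for Games

We now use the loss functions themselves. The missing proofs are in Appendix C.

**Assumption 2 (Game).** Assumption 1 holds, and:

- $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_N$ is a product of Hadamard manifolds;
- $F=(\operatorname{grad}_{y_1}l_1,\dots,\operatorname{grad}_{y_N}l_N)$, where each loss $l_i:\mathcal M\to\mathbb R$ is $C^2$ and $\|\operatorname{Hess}l_i\|\le L$.

The point $y^*$ is then the Nash equilibrium [5, Corollary 1]. We assume no lower bound on the curvature. Set

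$$\nu=\max\{N,1/\kappa\},\qquad h=\frac1{8\nu L},\qquad H=16N\nu L^2,\qquad k_0=\frac{12H}{\mu^2}=\frac{192N\nu}{\kappa^2}.$$

A *path* is an absolutely continuous curve $\gamma=(\gamma_1,\dots,\gamma_N):[0,1]\to\mathcal M$ with square-integrable speed. Let $\mathbf t$ be uniform on $[0,1]^N$, and write $\gamma(\mathbf t)=(\gamma_1(t_1),\dots,\gamma_N(t_N))$.

**Definition 1 (Path gap).** The *gain* of a path and the *path gap* of a profile are

$$G(\gamma)=\sum_{i=1}^N\mathbb E_{\mathbf t}\Big[l_i\big(\gamma_i(0),\gamma_{-i}(\mathbf t)\big)-l_i\big(\gamma_i(1),\gamma_{-i}(\mathbf t)\big)\Big],$$

$$W(y)=\max_{\gamma(0)=y}\Phi(\gamma),\qquad\text{where}\quad \Phi(\gamma)=\frac{G(\gamma)}h-\frac1{2h^2}\int_0^1\|\dot\gamma\|^2dt.$$

Each feature of the definition has a purpose. The gain uses only values of the losses, so its second variation is bounded. The random times make all players average their Hessians over the same set of profiles, so the skew-symmetric part of $\nabla F$ cancels. Curvature enters only through the energy of the path, where nonpositive curvature has the favorable sign.

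**Lemma 4.** *The maximum is attained, $W$ is measurable, and $\frac38\|F(y)\|^2\le W(y)\le\frac23\|F(y)\|^2$.*

**Lemma 5.** *For every $y$ there is a tangent vector $p$ at $y$ such that*

*(a) $\langle p,F(y)\rangle\ge\frac23\mu\|F(y)\|^2$;*

*(b) $W(\mathrm{Exp}_y(u))\le W(y)+\langle p,u\rangle+H\|u\|^2$ for every $u$.*

These lemmas give a descent inequality in which the noise is of second order in the step size.

**Lemma 6.** *If $m_k=1$ and $\eta_k\le\mu/(3H)$, then*

$$\mathbb E[W(y_{k+1})\mid y_k]\le(1-\eta_k\mu/2)\,W(y_k)+H\eta_k^2\sigma^2.$$

*Proof.* Apply Lemma 5 with $u=-\eta_kg_k$. Since $p$ does not depend on $g_k$, the left side is at most

$$W(y_k)-\tfrac23\eta_k\mu\|F(y_k)\|^2+H\eta_k^2\big(\|F(y_k)\|^2+\sigma^2\big).$$

Now use $H\eta_k\le\mu/3$ and $\|F\|^2\ge\frac32W$. ∎

**Theorem 3.** *Under Assumption 2, fix an integer $K_0\ge0$ and run Algorithm 1 with*

$$m_k=1,\qquad \eta_k=\frac{4}{\mu\,(k_0+\max\{k-K_0,0\})}.$$

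*Then for every $T\ge0$,*

$$\mathbb E\|F(y_{K_0+T})\|^2\le2\exp\Big(-\frac{2K_0}{k_0}\Big)\Big(\frac{k_0}{T+k_0}\Big)^2\|F(y_0)\|^2+\frac{6k_0\sigma^2}{T+k_0}.$$

*For $\epsilon<LB$, the right side is at most $\epsilon^2$ when $K_0=\lceil k_0\log(2LB/\epsilon)\rceil$ and $T=\lceil12k_0\sigma^2/\epsilon^2\rceil$.*

With bounded noise we can also allow positive curvature, still with no lower curvature bound.

**Corollary 1.** *Replace the Hadamard condition by the following: the exponential maps of each $\mathcal M_i$ are diffeomorphisms, and its sectional curvature is at most $\bar K\ge0$. Suppose that $\|\xi\|\le\sigma$ almost surely, and put $R=\max\{LB,2\sigma/\kappa\}$. Then Theorem 3 holds with $\nu=\max\{N,1/\kappa,\bar KR^2/L^2\}$ and $k_0=384N\nu/\kappa^2$.*

**Comparison with the mini-batch analysis of [5].** For fixed $N$, which includes min-max optimization, Theorem 3 lowers the exponent of $1/\kappa$ in the noise term from six to three. With $K_0=0$ it needs no knowledge of $\sigma$, $B$ or $\epsilon$, while the batches in [5] are tuned to $\sigma$ and $B$. In exchange, the bound depends on $N$, and its noiseless term is $k_0\log(LB/\epsilon)$ instead of $\kappa^{-2}\log(LB/\epsilon)$. Theorem 1 improves on [5] with neither drawback.

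## 5 Conclusions

On Hadamard manifolds, stochastic RGD distinguishes monotone games from monotone vector fields. Negative curvature can convert unbiased noise into a drift that stalls the method on a vector field. In a game with smooth losses, the path gap rules this out.

Three questions remain. Is the dependence on $N$ in Theorem 3 necessary? Is the right exponent of $1/\kappa$ for games three, or the Euclidean value two, or in between? Can the dependence on $\bar K$ in Corollary 1 be removed?

## A Limitations of our Work

Theorem 2 concerns Algorithm 1 with deterministic schedules, and says nothing about other algorithms. Its manifold depends on the schedule. It therefore excludes uniform rates, but not asymptotic convergence on a fixed manifold.

We assume $C^1$ fields and $C^2$ losses, with no bounds on higher derivatives. As in [5], the assumptions are global. This excludes games on the whole of hyperbolic space [6], but it allows arbitrarily negative curvature. For example, on every surface $S$ of Appendix B, the field $r\partial_r$ is the gradient of a function whose Hessian lies between $3/4$ and $1$.

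## B Missing Details of Section 3

**Proof of Theorem 1.** Let $\epsilon_k=LB(1-\kappa^2/4)^k$, and let $K$ be the first index with $\epsilon_K\le\epsilon$. Take $\eta_k=\mu/L^2$ and $m_k=1+\lfloor16\sigma^2/(\kappa\epsilon_k)^2\rfloor$. By Lemma 1 and Minkowski's inequality, $x_k=(\mathbb E\|F(y_k)\|^2)^{1/2}$ satisfies

$$x_{k+1}\le(1-\kappa^2/2)x_k+\kappa\sigma/\sqrt{m_k}\le(1-\kappa^2/2)x_k+\kappa^2\epsilon_k/4.$$

So $x_k\le\epsilon_k$ by induction. The sample count follows from $K\le\lceil4\kappa^{-2}\log(LB/\epsilon)\rceil$ and $\sum_{k<K}\epsilon_k^{-2}\le4/(\kappa\epsilon)^2$. ∎

**Proof of Lemma 2.**

*Step 1: the profile.* Let $c_0=1/(4\beta^2)$ and $I=\psi(\Omega)$. Choose a smooth periodic function $q$ of mean zero, with period $\Theta>\max\{2P,2\pi\}$, such that

$$q=\Lambda\ \text{ on }I,\qquad q\ge-c_0,\qquad q'\ge-c_0.$$

To obtain one, let $q$ rise from $-c_0$ to $\Lambda$ and stay there on a long interval containing $I$. Then let it descend slowly to $-c_0$ and stay there until its integral vanishes. Let $\phi$ solve $\phi'=q\phi$. It is $\Theta$-periodic, and we scale it so that $\phi\ge\Lambda$.

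*Step 2: the surface.* Let $r_0\in(0,r_-/2)$ be a small number, fixed in Step 3. Choose a smooth function $a(r)$ that equals $\Theta/2\pi$ near $0$, equals $1$ for $r\ge r_0$, and satisfies $-\frac14\le ra'/a\le0$. This is possible because $\log r$ is unbounded below.

Let $S$ be the plane with polar coordinates $r$ and $\theta\in\mathbb R/\Theta\mathbb Z$, and with metric $a^2dr^2+r^2d\theta^2$. It is complete, is Euclidean near the origin, and contains $\Omega$. Its curvature is $K_S=a'/(ra^3)\le0$, and $r^2$ is smooth and convex on it. The field $X$ is smooth on $S$, and in the orthonormal polar frame

$$\nabla X=\begin{pmatrix}1+ra'/a&-\beta/a\\ \beta/a&1\end{pmatrix}.$$

Therefore

$$\langle\nabla_uX,u\rangle\ge\tfrac34\|u\|^2,\qquad\|\nabla X\|\le1+\beta. \tag{B.1}$$

*Step 3: a convex function.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define on $S$

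$$V=r^2+\chi(r/r_0)\,r^3\phi(\psi).$$

Where the metric is flat, direct differentiation gives

$$\frac{\operatorname{Hess}\,(r^3\phi(\psi))}{r\,\phi(\psi)}=\begin{pmatrix}6&0\\0&3\end{pmatrix}+q\begin{pmatrix}5\beta&-2\\-2&\beta\end{pmatrix}+(q'+q^2)\begin{pmatrix}\beta^2&-\beta\\-\beta&1\end{pmatrix}.$$

The last two matrices are positive semidefinite, with traces $6\beta$ and $1+\beta^2$. The least eigenvalue of the sum is thus at least $3-c_0(6\beta+1+\beta^2)>0$, so $V$ is convex for $r\ge2r_0$. On $r_0\le r\le2r_0$, the second summand of $V$ has Hessian $O(r_0)$, while $\operatorname{Hess}r^2=2I$. Hence $V$ is convex on all of $S$ when $r_0$ is small.

Since $X\psi=0$, we have $XV=2r^2+3\chi r^3\phi+(r/r_0)\chi'r^3\phi$. For small $r_0$ the last term lies in $[0,r^2]$, so

$$2V\le XV\le3V. \tag{B.2}$$

Fix such an $r_0$. Then $\|\operatorname{grad}V\|\le2\sqrt V$ for $r\le r_0$, and $\|\operatorname{grad}V\|\le C_1V$ for $r\ge r_0$ and some constant $C_1$.

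*Step 4: the manifold.* Put $A=\max\{\Lambda,C_1^2\}$ and

$$w=1+A\big(1-\chi(|t|/\delta)\big)V.$$

The metric $g_S+w^2dt^2$ on $S\times\mathbb R$ is complete because $w\ge1$. For fields $U,U'$ lifted from $S$, the Koszul formula gives

$$\nabla_UU'=\nabla^S_UU',\quad\nabla_Ue_t=0,\quad\nabla_{e_t}U=(U\log w)e_t,\quad\nabla_{e_t}e_t=-\operatorname{grad}^S\log w. \tag{B.3}$$

So the curvature tensor satisfies $\mathcal R(U,U')e_t=0$ and $\mathcal R(U,e_t)e_t=-(\nabla_U\operatorname{grad}^Sw)/w$. Every tangent plane has a basis $u_1,\ \cos\alpha\,u_2+\sin\alpha\,e_t$, where $u_1,u_2$ are orthonormal and tangent to $S$. Its sectional curvature is

$$K_S\cos^2\alpha-\frac{\operatorname{Hess}^Sw(u_1,u_1)}{w}\sin^2\alpha\le0.$$

Thus $\mathcal M_\Lambda$ is a Hadamard manifold.

*Step 5: the field.* Let $Y=X+te_t$. By (B.3),

$$\nabla_UY=\nabla^S_UX,\qquad\nabla_{e_t}Y=\frac{1+Xw}{w}\,e_t-t\operatorname{grad}^S\log w.$$

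By (B.2), the coefficient of $e_t$ lies in $[1,3]$. By Step 3,

$$\|\operatorname{grad}^S\log w\|\le\frac{A\|\operatorname{grad}V\|}{1+AV}\le\sqrt A .$$

This gradient vanishes for $|t|\ge2\delta$, so $\|t\operatorname{grad}^S\log w\|\le\frac12$ everywhere. Together with (B.1), these bounds give $\langle\nabla_uY,u\rangle\ge\frac12\|u\|^2$ and $\|\nabla Y\|\le\beta+\frac32\le2\beta$. Since $4\mu\beta=L$, the field $F=2\mu Y$ satisfies (1).

The zero of $F$ is the origin of $S$ at $t=0$. For $r\le r_0$ we have $a(r)\le(r_0/r)^{1/4}$. Hence $d((z,0),y^*)\le\int_0^{r(z)}a\le r(z)+r_0/3\le2r(z)$ for $z\in\Omega$. ∎

**Proof of Lemma 3.** Identify tangent vectors of $\mathcal C$ with vectors of $\mathbb R^2$ through the covering map. Write the geodesic as $(x(\tau),t(\tau))$, and put $b=w\dot t$. We follow it up to time $T_\Lambda$, the smaller of $1$ and its exit time from $\Omega\times[-\delta,\delta]$. All constants below are independent of $\Lambda$, which is taken large. By (B.3),

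$$\ddot x=b^2\operatorname{grad}\log w,\qquad bw\text{ is constant},\qquad\|\dot x\|^2+b^2=E_\Lambda,$$

where $E_\Lambda\to\|u\|^2+b_0^2>0$. Since $w\ge Ar_-^2$, we have $t(\tau)=O(1/A)=o(\delta)$. Since $\phi\ge\Lambda$, the function $w$ is within constant factors of $A\phi(\psi)$ on $\Omega$, and

$$\operatorname{grad}\log w=\Lambda\operatorname{grad}\psi+O(1).$$

The function $\Psi=\exp\psi$ has Hessian

$$\frac{\Psi}{r^2}\begin{pmatrix}\beta(\beta-1)&1-\beta\\1-\beta&\beta+1\end{pmatrix},$$

which is positive definite for $\beta\ge2$. Hence, for some $c>0$,

$$\frac{d^2}{d\tau^2}\Psi(x)\ge c\big(\|\dot x\|^2+\Lambda b^2\big)\ge cE_\Lambda. \tag{B.4}$$

The first derivative of $\Psi(x)$ is bounded, so (B.4) gives $\int_0^{T_\Lambda}\Lambda b^2\,d\tau=O(1)$.

Fix a small $\tau_0>0$. The speed is bounded, so $T_\Lambda>\tau_0$. Since $u\perp n(z)$, the derivative of $\Psi(x)$ at $\tau=0$ tends to zero. By (B.4), there is $c(\tau_0)>0$ such that $\psi(x(\tau))-\psi(x(0))\ge c(\tau_0)$ for $\tau\ge\tau_0$. Conservation of $bw$ gives $b(\tau)=O(\exp(-c(\tau_0)\Lambda))$ there. Thus $b\to0$ and $\ddot x\to0$ uniformly on $[\tau_0,T_\Lambda]$.

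On $[0,\tau_0]$ we have $\operatorname{grad}\psi(x)=\operatorname{grad}\psi(z)+O(\tau_0)+o(1)$. Integrating $\ddot x$ gives

$$\dot x(\tau_0)=u+\alpha\,n(z)+O(\tau_0)+o(1),\qquad0\le\alpha=O(1).$$

Conservation of speed and $u\perp n(z)$ force $\alpha^2=b_0^2+O(\tau_0)+o(1)$. Consequently $x$ stays within $O(\sqrt{\tau_0})+o(1)$ of $\ell$ on $[0,T_\Lambda]$. Since $\tau_0$ is arbitrary, this distance tends to zero. As $\ell$ lies in the interior of $\Omega$, we get $T_\Lambda=1$ for large $\Lambda$, and $x(1)\to\ell(1)$. ∎

**Proof of Theorem 2.** Let each query return $F\pm\sigma e_t$ with a fair sign. Write $\bar\xi_ke_t$ for the average noise in batch $k$. We have $\mathbb E\bar\xi_k^2=\sigma^2/m_k$ and $\mathbb E\bar\xi_k^4\le3\sigma^4/m_k^2$. Hölder's inequality then gives $\mathbb E|\bar\xi_k|\ge\sigma/\sqrt{3m_k}$.

*The limiting chain.* Let $z_0=(B/2,0)\in\mathcal C$. Let $z_{k+1}$ be the endpoint of the straight segment from $z_k$ with velocity

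$$\eta_k\big(-2\mu X(z_k)+|\bar\xi_k|\,n(z_k)\big).$$

This velocity has a negative $e_\theta$ component, so the segment avoids the puncture. There are finitely many sign patterns, so some rectangle $\Omega$ contains all possible segments in its interior.

Run Algorithm 1 on $\mathcal M_\Lambda$ from $y_0=(z_0,0)$, which satisfies $d(y_0,y^*)\le B$. Apply Lemma 3 to each step in turn, with $u=-2\mu\eta_kX(z_k)$ and $b_0=-\eta_k\bar\xi_k$. For every sign pattern, the $S$-component of $y_K$ tends to $z_K$ and its $t$-component is $o(\delta)$.

Put $x_k=\mathbb E\,r(z_k)>0$. On $\Omega\times[-\delta,\delta]$ we have $\|F\|\ge2\mu\beta r=Lr/2$. So we can fix $\Lambda$ large enough that

$$\mathbb E\|F(y_K)\|\ge Lx_K/4.$$

*Analysis of the chain.* In the plane, $z_{k+1}$ has position vector $r(z_k)e_r-2\mu\eta_kX+\eta_k|\bar\xi_k|n$, with all vectors evaluated at $z_k$. Let

$$\lambda=\langle e_r,n\rangle=(1+16\kappa^2)^{-1/2}\ge\max\{\exp(-8\kappa^2),\ 2/\sqrt5\}.$$

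Take inner products of the position vector with the unit vectors $n$ and $e_r$, and then take expectations. Since $\lambda/\sqrt3\ge\frac12$, we obtain

$$x_{k+1}\ge\lambda x_k,\qquad x_{k+1}\ge x_k+\eta_k\Big(\frac{\sigma}{2\sqrt{m_k}}-2\mu x_k\Big). \tag{B.5}$$

Suppose that $\mathbb E\|F(y_K)\|\le\epsilon\le LB/24$, and put $\rho=4\epsilon/L$. Then $x_K\le\rho$ and $x_0\ge3\rho$. The first inequality in (B.5) gives $\lambda^KB/2\le\rho$, which yields the bound on $K$.

Let $j$ be the last index with $x_j\ge3\rho$. Let $J$ be the number of indices $k>j$ with $x_{k+1}<x_k$. Then $\rho\ge x_K\ge3\rho\lambda^{J+1}$. Since $8\kappa^2\le1/8$, this gives

$$J\ge\frac{\log3-1/8}{8\kappa^2}\ge\frac1{9\kappa^2}.$$

At each of these $J$ indices, the second inequality in (B.5) gives $\sigma/(2\sqrt{m_k})<2\mu x_k<24\kappa\epsilon$. This is the claimed bound on $m_k$. The instance does not depend on $\epsilon$, so the final assertion follows by taking $\epsilon$ equal to the stated minimum. ∎

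## C Missing Details of Section 4

Fix a path $\gamma$ that starts at $y$. For a field $U=(U_1,\dots,U_N)$ along $\gamma$, write $U(\mathbf t)=(U_1(t_1),\dots,U_N(t_N))$, and let $U'$ be its covariant derivative. We evaluate $F$ and $\nabla F$ at $\gamma(\mathbf t)$, and write

$$(U,V)=\mathbb E_{\mathbf t}\langle U(\mathbf t),V(\mathbf t)\rangle,\qquad|U|^2=(U,U).$$

Let $v=-\dot\gamma/h$, and let $f$ be the parallel field along $\gamma$ with $f(0)=F(y)$. Applying the fundamental theorem of calculus in $t_i$ to the $i$-th term of $G$ gives

$$\Phi(\gamma)=(F,v)-\tfrac12|v|^2. \tag{C.1}$$

The curve $s\mapsto\gamma(s\mathbf t)$, $s\in[0,1]$, has length at most $|\dot\gamma|=h|v|$ by Cauchy–Schwarz. Parallel transport in a product acts factor by factor, so $f$ is parallel along this curve. By (1),

$$\|F(\gamma(\mathbf t))-f(\mathbf t)\|\le hL|v|\qquad\text{for all }\mathbf t. \tag{C.2}$$

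**Proof of Lemma 4.** Since $hL\le1/8$, (C.1) and (C.2) give

$$\Phi(\gamma)\le\|F(y)\|\,|v|-\tfrac38|v|^2\le\tfrac23\|F(y)\|^2.$$

The geodesic with initial velocity $-hF(y)$ has $v=f$, so its value is at least $\frac38\|F(y)\|^2$.

The displayed inequality also bounds the energy of a maximizing sequence. By Arzelà–Ascoli, a subsequence converges uniformly. Under uniform convergence, $G$ is continuous and the energy is lower semicontinuous, so the limit is a maximizer. The same argument, applied to maximizers at converging points, shows that $W$ is upper semicontinuous and hence measurable. ∎

**Proof of Lemma 5.** Let $\gamma$ be a maximizer at $y$.

*First variation.* Let $U$ be an absolutely continuous field along $\gamma$ with $U'$ square-integrable. Vary $\gamma$ through the paths $\mathrm{Exp}_\gamma(sU)$. The derivative of $G$ at $s=0$ is

$$dG(U)=-\sum_i\mathbb E_{\mathbf t}\,\frac{\partial}{\partial t_i}\big\langle\operatorname{grad}l_i(\gamma(\mathbf t)),U(\mathbf t)\big\rangle=-(\nabla_UF,\dot\gamma)-(F,U').$$

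The second equality uses the symmetry of the Hessians, in the form $\operatorname{Hess}l_i(\dot\gamma_i,U)=\langle\nabla_UF,\dot\gamma_i\rangle$. The derivative of the energy is $2(\dot\gamma,U')$. So the derivative of $\Phi$ is

$$D(U)=(\nabla_UF,v)+\frac1h(v-F,U').$$

By maximality, $D(U)=0$ whenever $U(0)=0$. Hence there is a vector $p$ with $D(U)=\langle p,U(0)\rangle$ for all $U$.

*Part (a).* Let $\zeta=v-f$, and choose $U$ with $U(0)=0$ and $U'=\zeta$. Then $\|U(\mathbf t)\|\le|\zeta|$ for all $\mathbf t$. From $D(U)=0$ and (C.2),

$$|\zeta|^2=(F-f,\zeta)-h(\nabla_UF,v)\le2hL\,|v|\,|\zeta|.$$

Thus $|\zeta|\le2hL|v|\le|v|/4$. Since $|v|\le\|F(y)\|+|\zeta|$ and $hL\le\kappa/8$, we obtain

$$|v|\le\tfrac43\|F(y)\|,\qquad|\zeta|\le\tfrac\kappa3\|F(y)\|. \tag{C.3}$$

Because $f'=0$, condition (1) now gives

$$\langle p,F(y)\rangle=D(f)=(\nabla_fF,f)+(\nabla_fF,\zeta)\ge\Big(\mu-\frac{L\kappa}3\Big)\|F(y)\|^2=\tfrac23\mu\|F(y)\|^2.$$

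*Part (b).* Let $\tilde\gamma$ be a maximizer at $\mathrm{Exp}_y(u)$. Put $U(t)=\mathrm{Log}_{\gamma(t)}\tilde\gamma(t)$, so that $U(0)=u$. This field has the regularity required above because $\mathrm{Log}$ is smooth. Let

$$\rho_i=\|U_i\|,\qquad Z=\sum_i\int_0^1\dot\rho_i^2\,dt,\qquad\Delta=\max_{\mathbf t\in[0,1]^N}\|U(\mathbf t)\|^2.$$

Since $\rho_i(t)\le\|u_i\|+\int_0^1|\dot\rho_i|$, we have $\Delta\le2\|u\|^2+2Z$.

The gain is the expectation of a signed sum of $2N$ values of the losses. Taylor's formula along geodesics, applied to each value, gives

$$G(\tilde\gamma)\le G(\gamma)+dG(U)+NL\Delta. \tag{C.4}$$

For the energy, fix $i$ and a time $t$ at which $\gamma_i$, $U_i$ and $\rho_i$ are differentiable. Consider the geodesic $c(s)=\mathrm{Exp}_{\gamma_i(t)}(sU_i(t))$ and the Jacobi field $J(s)=\partial_t\mathrm{Exp}_{\gamma_i(t)}(sU_i(t))$ along it. Then

$$J(0)=\dot\gamma_i,\qquad J'(0)=U_i',\qquad J(1)=\dot{\tilde\gamma}_i.$$

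The product $\langle J',c'\rangle$ is constant in $s$ and equals $\rho_i\dot\rho_i$. Hence $\|J'\|\ge|\dot\rho_i|$ when $\rho_i>0$. The same holds at almost every $t$ with $\rho_i=0$, since $\dot\rho_i=0$ there. Nonpositive curvature gives

$$\frac{d^2}{ds^2}\|J\|^2=2\|J'\|^2-2\langle\mathcal R(J,c')c',J\rangle\ge2\dot\rho_i^2. \tag{C.5}$$

Integrate twice in $s$, integrate in $t$, and sum over $i$. This yields

$$|\dot{\tilde\gamma}|^2\ge|\dot\gamma|^2+2(\dot\gamma,U')+Z. \tag{C.6}$$

Combining (C.4) and (C.6),

$$W(\mathrm{Exp}_y(u))\le W(y)+\langle p,u\rangle+\frac{NL}h\Delta-\frac{Z}{2h^2}. \tag{C.7}$$

Substitute $\Delta\le2\|u\|^2+2Z$. The coefficient of $Z$ is nonpositive because $h\le1/(4NL)$. The coefficient of $\|u\|^2$ is $2NL/h=H$. ∎

**Proof of Theorem 3.** Every step size is at most $4/(\mu k_0)=\mu/(3H)$, so Lemma 6 applies. Put $w_k=\mathbb EW(y_k)$ and $n_k=4/(\mu\eta_k)$. Then

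$$w_{k+1}\le\Big(1-\frac2{n_k}\Big)w_k+\frac{4k_0\sigma^2}{3n_k^2}.$$

For $k<K_0$ we have $n_k=k_0$, so $w_{K_0}\le\exp(-2K_0/k_0)\,w_0+\frac23\sigma^2$.

For $k\ge K_0$, multiplying by $n_k^2$ gives $n_k^2w_{k+1}\le(n_k-1)^2w_k+\frac43k_0\sigma^2$. Since $n_{k+1}=n_k+1$, this telescopes to

$$(T+k_0-1)^2\,w_{K_0+T}\le(k_0-1)^2\,w_{K_0}+\tfrac43k_0\sigma^2T.$$

Put $\vartheta=k_0/(T+k_0)$. Since $k_0\ge2$, we get $w_{K_0+T}\le\vartheta^2w_{K_0}+\frac43\vartheta\sigma^2$. By Lemma 4,

$$\mathbb E\|F(y_{K_0+T})\|^2\le\tfrac{16}9\vartheta^2\exp(-2K_0/k_0)\|F(y_0)\|^2+\tfrac{16}3\vartheta\sigma^2.$$

This implies the stated bound. For the stated $K_0$ and $T$, each of its two terms is at most $\epsilon^2/2$. ∎

**Proof of Corollary 1.** Define $h=1/(8\nu L)$ with the new $\nu$, and put $H=4NL/h$, so that again $k_0=12H/\mu^2$. The sign of the curvature was used only in (C.5). It therefore suffices to prove Lemma 5(b) for the steps $u$ that the algorithm takes.

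By Lemma 1 and induction, $\|F(y_k)\|\le R$ for all $k$. Since $\eta_k\le h/12$ and $\sigma\le R/2$, each step has $\|u\|\le hR/8$. By (C.3), both $|\dot\gamma|$ and $|\dot{\tilde\gamma}|$ are at most $\frac43hR$. Hence $\rho_i\le3hR$, and so $\bar K\rho_i^2\le1$.

In place of (C.5), the function $j(s)=\|J(s)\|^2$ satisfies $j''\ge2\dot\rho_i^2-2\bar K\rho_i^2\max j$. It follows that $\max j\le\max\{j(0),j(1)\}+\frac14\max j$, and therefore $\max j\le\frac43(j(0)+j(1))$. So the right side of (C.6) decreases by at most

$$\tfrac43\bar K\Delta\big(|\dot\gamma|^2+|\dot{\tilde\gamma}|^2\big)\le5\bar Kh^2R^2\Delta.$$

This adds at most $\frac52\bar KR^2\Delta\le(NL/h)\Delta$ to (C.7). The coefficient of $Z$ remains nonpositive because $h\le1/(8NL)$, and the coefficient of $\|u\|^2$ becomes $H$. The proofs of Lemma 6 and Theorem 3 now apply unchanged. ∎
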